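# Parallel online searching with turn cost: beyond round-robin strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A team of $p<m$ searchers must find a target on one of $m$ concurrent rays, and each excursion along a ray incurs a turn cost $d$. We study the least additive term $B^*$ that a deterministic strategy can combine with a given competitive ratio. At the optimal ratio, $B^*$ was known for one searcher and, more generally, when $p$ divides $m$. For every feasible ratio, we prove that a round-robin strategy with nondecreasing depths is optimal if and only if $p$ or $m-p$ divides $m$, and in these cases we give $B^*$ in closed form. We obtain two further results at the optimal ratio $1+2M$. If $m$ and $p$ are coprime, then $B^*/d$ is an algebraic number that can be computed exactly from finitely many finite linear programs. For all $m$ and $p$, the difference $B^*/d-\max\{M-m/p,\ m/p\}$ lies between $0$ and $\min\{1,\ 9p/(m-p)\}$.

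*Keywords:* Ray searching, parallel search, turn cost, infinite linear programming.

## 1. Introduction

A search can usually be shortened by sharing it among several agents. The standard model for measuring the gain is *star search*. There are $m$ unbounded rays with a common origin, and a target is hidden on one of them at an unknown distance $h>0$. A team of $p<m$ searchers of unit speed starts at the origin, and the search ends when one of them reaches the target.

We are interested in searchers that need time to change direction. As in [6, 1], a turn on a ray takes time $d_1$, a turn at the origin takes time $d_2$, and $d=d_1+d_2>0$. A strategy is *$(\alpha,B)$-competitive* if it finds every target by time $\alpha h+B$. Turn cost does not affect the best ratio $\alpha$, so its effect is measured by the additive term $B$. The problem is to minimize $B$ for a given $\alpha$. All strategies in this paper are deterministic.

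### 1.1. Related work

Without turn cost, the optimal ratio was found by Beck and Newman [4] for the line, and by Gal [8] for one searcher on $m$ rays. For $p$ searchers it is
$$1+2M,\qquad M=\frac{\rho^{\rho}}{(\rho-1)^{\rho-1}},\qquad \rho=\frac mp ;$$
see López-Ortiz and Schuierer [12] and Kupavskii and Welzl [11].

Demaine, Fekete and Gal [6] gave a $(1+2M,(M-m)d)$-competitive strategy for one searcher, and proposed an optimality proof based on an infinite linear program (LP). Angelopoulos, Arsénio and Dürr [1] showed that duality can fail for this LP, and proved optimality by passing to the limit in finite LPs. Bose and De Carufel [5] treated larger ratios for one searcher on the line.

The extension to several searchers is posed in the conclusion of [1], which warns that optimal strategies need not be round-robin. The closest work to ours is the follow-up of Angelopoulos, Arsénio, Dürr and López-Ortiz [2]. It gives a strategy that is optimal when $p$ divides $m$ and near-optimal otherwise.

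### 1.2. Contribution of this paper

For $\mu\ge M$, let $B^*$ be the infimum of all $B$ for which a $(1+2\mu,B)$-competitive strategy exists. We extend the theorem of [1] to several searchers, beyond the case settled in [2].

1. For every $\mu\ge M$, round-robin with nondecreasing depths is optimal exactly when $p\mid m$ or $(m-p)\mid m$. In these cases $B^*$ has a closed form (Theorem 6). For example, $B^*=dm/p$ if $\mu=M$ and $(m-p)\mid m$.
2. For $\mu=M$ and all $m,p$, we determine $B^*/d$ up to an error that tends to zero, uniformly in $p$, as $\rho\to\infty$ or $\rho\to1$ (Theorem 7). For large $\rho$, round-robin strategies do not in general reach this accuracy.
3. For $\mu=M$ and coprime $m,p$, we reduce the problem exactly to finitely many finite LPs (Theorem 8).

Thus, at the optimal ratio, $B^*$ is determined for every $m$ when $p$ is prime, and for every $p$ when $m\le9$. We claim no priority over [2] for the case $p\mid m$ at $\mu=M$, or for estimating $B^*$ to within a constant multiple of $d$.

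Several of our tools are borrowed. From [1] we take the principle that dual solutions must be limits of finite ones. Summing the searchers' finishing times is a familiar device in parallel search [12], and geometric multipliers appear in [6, 5]. The recurrence is analyzed by the classical ladder-height and factorization methods for random walks [7, 3].

Section 2 reduces the problem to scheduling and sets up the LP. Section 3 constructs dual solutions and decides when round-robin is optimal. Section 4 treats the optimal ratio. Section 5 proves the properties of the recurrence used along the way.

## 2. Schedules and their LP formulation

### 2.1. Preliminaries and definitions

An *excursion* is a maximal period that a searcher spends away from the origin. Its *depth* is the supremum of the distances reached. If an excursion of depth $x$ starts at time $s$, then that searcher's next excursion starts no earlier than $s+2x+d$. The first departure is free, as in [1]. In our constructions an excursion of depth $0$ means waiting for time $d$.

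A strategy is *round-robin* if it has depths $0\le x_1\le x_2\le\cdots$ and searcher $n\bmod p$ performs excursion $n$ on ray $n\bmod m$, without delay. We write $B_{\rm rr}$ for the least additive term of such a strategy at ratio $1+2\mu$.

Throughout, $\mu\ge M$ and
$$q=m-p,\qquad \xi=q/p=\rho-1,\qquad b=(m/q)^{1/p}.$$
Then
$$b^{-p}=q/m,\qquad b^q/M=p/m,\qquad b^q=(1+1/\xi)^{\xi}<\mathrm e. \tag{1}$$
Let $1<a_-\le m/q\le a_+$ be the solutions of $a^\rho=\mu(a-1)$. Both satisfy $a^{-1}+a^{\xi}/\mu=1$ and $\mu a^{-\xi}=a/(a-1)$. Put
$$\Lambda=\max\Big\{\mu-\frac{a_-}{a_--1},\ \frac{a_+}{a_+-1}\Big\}.$$
For $\mu=M$ this is $\max\{M-\rho,\rho\}$.

A *schedule* places jobs of lengths $0<\lambda_1\le\lambda_2\le\cdots$ without preemption on $p$ machines that are available from time $1$. Let $C_1\le C_2\le\cdots$ be the sorted completion times, with $C_n=1$ for $n\le0$. Job $n$ need not be the $n$-th to finish. The schedule is *admissible* if
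$$C_{n+q}\le\mu\lambda_n\qquad(n\ge1),$$
and its *value* is $C_q$. Removing idle time preserves admissibility and does not increase the value. Admissible schedules exist, as we shall see in Section 3. Let $\kappa^*$ be the infimum of their values.

**Lemma 1.** *An admissible schedule of value $\kappa$ yields a strategy with ratio $1+2\mu$ and additive term $\mu(1-1/\kappa)d$. Moreover, $B^*=\mu(1-1/\kappa^*)d$.*

*Proof.* Take such a schedule without idle time. Append an infinite job to each machine that has only finitely many jobs. The $N$-th start time is then $C_{N-p}$. Put $c=\mu d/\kappa$ and $B=\mu d-c$, and map schedule time $T$ to real time $c(T-1)$. A job of length $\lambda$ becomes an excursion of depth $(c\lambda-d)/2$, which is nonnegative because $\mu\lambda_1\ge\kappa$.

In order of start time, send each excursion to a ray whose largest assigned depth $x_{\min}$ is smallest. The rays then always hold the $m$ largest depths assigned so far, padded with zeros. The first $m$ excursions start by time $c(\kappa-1)=B$. When excursion $m+n$ is assigned, we have $2x_{\min}+d\ge c\lambda_n$, and its start time is
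$$cC_{n+q}-c\le\mu c\lambda_n-c\le2\mu x_{\min}+B.$$
In particular $x_{\min}\to\infty$. The first excursion to cover a target at distance $h$ is assigned when $x_{\min}<h$, so it arrives by time $(1+2\mu)h+B$. This proves the first claim and shows that $B^*<\mu d$.

Conversely, take a $(1+2\mu,B)$-competitive strategy with $c=\mu d-B>0$. An excursion with start $s$ and depth $x$ such that $s>2\mu x+B$ reaches all its points too late. Delete these excursions, and perform the others back to back at full speed. The strategy remains competitive, and all excursions satisfy $s\le2\mu x+B$. Regard those of finite depth as jobs of length $2x+d$. There are infinitely many because $p<m$, and their lengths tend to infinity. Let $E_1\le E_2\le\cdots$ be their completion times.

Let $n\ge0$ and $t=E_{n+q}$. At most $m+n-1$ excursions start before $t$. If $t>B$, every ray needs one of them to have depth at least $(t-B)/(2\mu)$. For $n=0$ this is impossible, so $E_q\le B$. For $n\ge1$, at most $n-1$ of them have smaller depth, and no later excursion has smaller depth. Hence the $n$-th shortest job has length at least
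$$d+(t-B)/\mu=(E_{n+q}+c)/\mu.$$
This also holds trivially if $t\le B$. The time change $t\mapsto1+t/c$ now gives an admissible schedule of value at most $\mu d/c$. $\square$

### 2.2. The LP and its dual solutions

Order the completions, breaking ties arbitrarily, and consider the first $n$. Their jobs have total length at least $\lambda_1+\dots+\lambda_n$. On each machine take the last of these completion times, or $1$ if there is none. The sum of these $p$ numbers is at most $C_{n-p+1}+\dots+C_n$. So every admissible schedule is feasible for
$$
\begin{aligned}
\min\quad &C_q &&(\mathcal P)\\
\text{s.t.}\quad &X_n:=\sum_{j=n-p+1}^{n}C_j-p-\sum_{i=1}^n\lambda_i\ \ge 0 &&(n\ge1)\\
&\sigma_n:=\lambda_n-C_{n+q}/\mu\ \ge0 &&(n\ge1)\\
&1\le C_1\le C_2\le\cdots .
\end{aligned}
$$
Put $X_0=0$ and define
$$(\mathcal Lf)_n=f_n-f_{n-p}-f_{n+q}/\mu,\qquad(\mathcal L^*w)_n=w_n-w_{n+p}-w_{n-q}/\mu.$$
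Then
$$(\mathcal LC)_n=\sigma_n+X_n-X_{n-1}\qquad(n\ge1). \tag{2}$$
Multiplier sequences $w$ are indexed by $n\ge1$ and extended by zero. If $w$ has finite support, then
$$\sum_{n\ge1}w_n(\mathcal Lf)_n=\sum_{n\ge1}f_n(\mathcal L^*w)_n-\sum_{n=1}^pw_nf_{n-p}. \tag{3}$$

A *finite dual solution* is a nonincreasing sequence $w\ge0$ of finite support with $(\mathcal L^*w)_n\le0$ for $n>q$. A *dual solution* is a pointwise limit of finite ones. This definition excludes the spurious solutions exhibited in [1].

**Lemma 2.** *Every dual solution and every admissible schedule satisfy*
$$\sum_{n=1}^pw_n+\sum_{n\ge1}\big(w_n\sigma_n+(w_n-w_{n+1})X_n\big)\le C_q\sum_{n=1}^q(w_n-w_{n+p}). \tag{4}$$
*If also $w\neq0$ is summable and $(\mathcal L^*w)_n=0$ for $n>q$, then*
$$B^*\ge d\,\frac{\sum_{n\ge1}w_n}{\sum_{n=1}^pw_n}.$$

*Proof.* For finite dual solutions, (4) follows from (2), (3) and $C_n\le C_q$ for $n\le q$. It passes to limits by Fatou's lemma. Under the additional hypotheses, summing $\mathcal L^*w$ over $n\ge1$ gives
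$$\sum_{n=1}^q(w_n-w_{n+p})=\sum_{n=1}^pw_n-\frac1\mu\sum_{n\ge1}w_n. \tag{5}$$
Insert this in (4), discard the terms in $\sigma_n$ and $X_n$, and apply Lemma 1. $\square$

## 3. Dual solutions and round-robin strategies

We solve the recurrences by counting weighted walks on the integers. A *forward walk* has steps $-p$ of weight $1$ and $+q$ of weight $1/\mu$. A *backward walk* has the reversed steps, with the same weights. The weight of a walk is the product of its step weights. A walk is *stopped* if it ends at its first position $\le0$. We use four total weights:

- $K_n$, of the stopped forward walks from $n$;
- $\Phi_n$, of the stopped backward walks from $n$;
- $u_n$, of the stopped backward walks from $n$ that end at $0$;
- $G(n,k)$, of the forward walks from $n$ to $k$ whose positions are all positive.

Thus $K_n=\Phi_n=1$ for $n\le0$, while $u_0=1$ and $u_n=0$ for $n<0$. Splitting off a first or last step gives, at positive indices,
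$$\mathcal LK=\mathcal L^*\Phi=\mathcal L^*u=0,\qquad\mathcal LG(\cdot,k)=\mathbf 1_k,\qquad\mathcal L^*G(j,\cdot)=\mathbf 1_j,\qquad G(q,k)=\mu u_k.$$
Here $\mathbf 1_k$ is the indicator sequence of $k$.

Let $\chi(s)=s^m-s^q+1/\mu$. Let $s_1,\dots,s_q$ be its roots in $|s|<1/b$, together with one copy of each root on $|s|=1/b$ if $\mu=M$. Lemma 10 shows that this list has $q$ entries. The next theorem collects the facts we need.

**Theorem 3.**

*(a) The sequence $K$ is nondecreasing, and strictly increasing on $n\ge0$ if $\gcd(p,q)=1$. For $n>-p$ we have $K_n\le b^{n+p}$, and also $K_n\ge b^n$ if $\mu=M$. If $f\ge0$ satisfies $f_n\ge1$ for $-p<n\le0$ and $\mathcal Lf\ge0$ on $n\ge1$, then $f_n\ge K_n$ for $n>-p$. For fixed $k$, $G(n,k)=O(b^n)$.*

*(b) Suppose that $f_n=O(b^n)$ as $n\to\infty$, that $f_n\ge0$ for $n\le0$, and that each $n\ge1$ has $f_n\ge0$ or $(\mathcal Lf)_n\ge0$. Then $f\ge0$.*

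*(c) The sequence $w_n=\Phi_{n-q}\le1$ is a dual solution, and*
$$W:=\sum_{n\ge1}w_n=\sum_{n=1}^qK_n,\qquad1-\frac1{K_q}=\Phi_1=1-\prod_{j=1}^q(1-s_j).$$

*(d) We have $W/p\ge\mu-a_-/(a_--1)$. If $\mu=M$ and $\xi\ge9$, then $W/p\le M-\rho+0.6/\xi$.*

*(e) If $p,q\ge2$ are coprime, then $u_N<u_{N+1}$ for some $N\ge p$.*

*(f) Let $\mu=M$ and $\gcd(p,q)=1$. For $1\le j\le q$ and $1\le k\le p$, the numbers $G(j,k)$ are algebraic and computable. There is a computable $L$ such that each $G(j,\cdot)$, $1\le j\le q$, is a pointwise limit of finitely supported sequences $w\ge0$ with $\mathcal L^*w\le\mathbf 1_j$ on $k\ge1$ and $w_k\ge w_{k+1}$ for $k\ge L$.*

*Proof.* The details are in Section 5. Parts (a) and (b) are Lemma 9, and parts (c)–(f) are Lemmas 10–13. $\square$

**Theorem 4.** *For all $p<m$ and $\mu\ge M$, we have $B^*\ge\Lambda d$.*

*Proof.* Lemma 2 and Theorem 3(c) give $B^*\ge dW/p$. By part (d), this accounts for the first term of $\Lambda$.

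For the second, let $\beta=a_+^{1/p}$ and $v_n=\beta^{-n}(1-\varepsilon n)$. For $n>q$,
$$(\mathcal L^*v)_n=\varepsilon\beta^{-n}\big(p\beta^{-p}-q\beta^q/\mu\big)\le0,$$
because $\beta^{-p}\le q/m$ and $\beta^q/\mu=1-\beta^{-p}\ge p/m$. This inequality is preserved by taking the positive part of $v$, so $v^+$ is a finite dual solution. Letting $\varepsilon\to0$ shows that $(\beta^{-n})$ is a dual solution. Lemma 2 gives $B^*\ge d/(1-\beta^{-p})=da_+/(a_+-1)$. $\square$

Running job $n$ during $[K_{n-p},K_n]$ on machine $n\bmod p$ gives an admissible schedule of value $K_q$. It corresponds to the best round-robin strategy.

**Lemma 5.** $B_{\rm rr}=\mu(1-1/K_q)d=\mu\Phi_1d=\mu\big(1-\prod_{j}(1-s_j)\big)d.$

*Proof.* The start times $S_n$ of a round-robin strategy are nondecreasing. By considering targets near the origin and just beyond the turning points, we see that it is $(1+2\mu,B)$-competitive exactly when
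$$S_m\le B\qquad\text{and}\qquad S_{n+m}\le2\mu x_n+B\quad(n\ge1).$$
Let $c=\mu d-B>0$ and $C_n=1+S_{n+p}/c$. The conditions become $cC_q\le\mu d$ and $\mathcal LC\ge0$. By Theorem 3(a), $C\ge K$, so $c\le\mu d/K_q$. Equality is attained by $x_n=\frac d2(K_{n+q}/K_q-1)$. The other two expressions follow from Theorem 3(c). $\square$

**Theorem 6.** *Let $p<m$ and $\mu\ge M$. If $p\mid m$ or $(m-p)\mid m$, then $B^*=B_{\rm rr}=\Lambda d$. In all other cases $B^*<B_{\rm rr}$.*

*Proof.* Suppose that $p\mid m$. Theorem 3(a) applied to $f_n=a_-^{\lceil n/p\rceil}$ gives $K_q\le a_-^{\xi}$. Hence $B_{\rm rr}\le(\mu-\mu a_-^{-\xi})d\le\Lambda d$.

Suppose that $q\mid m$. The sequence $f_n=a_+^{-\xi\lceil n/q\rceil}$ equals $1$ for $-q<n\le0$ and satisfies $\mathcal L^*f=0$. Iterating this recurrence gives $\Phi_1\le f_1$. Hence $B_{\rm rr}\le\mu a_+^{-\xi}d\le\Lambda d$. In both cases Theorem 4 gives equality.

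Now suppose that neither $p$ nor $q$ divides $m$, and let $g=\gcd(p,q)$. Dividing $p$ and $q$ by $g$ does not change $K_q$. Also, $g$ copies of an admissible schedule for $(p/g,q/g)$ form one for $(p,q)$ with the same value. So we may assume that $p,q\ge2$ are coprime. We shall improve on round-robin by exchanging two jobs and adjusting all lengths.

Take $N$ from Theorem 3(e). For $\delta\ge0$ put
$$C_n=K_n+\delta\big(G(n,N)-G(n,N+1)\big),\qquad\Delta_n=C_{n+1}-C_n.$$
On $n\ge1$ we have
$$\mathcal LC=\delta(\mathbf 1_N-\mathbf 1_{N+1}),\qquad\mathcal L\Delta=\delta(\mathbf 1_{N-1}-2\cdot\mathbf 1_N+\mathbf 1_{N+1}).$$
Moreover, $\Delta_n=0$ for $n<0$, and $\Delta_0=C_{q+1}/\mu$ because $N\ge2$. Finally,
$$C_q=K_q-\delta\mu(u_{N+1}-u_N). \tag{6}$$

Let $\varphi(\delta)=\min\{\Delta_{N-p},\Delta_{N+q}/\mu\}-\delta$, and let $I$ be the closed set of all $\delta\ge0$ with $\varphi(\delta)\ge0$ and $\Delta_0\ge0$. By Theorem 3(a), $0\in I$ and $\varphi(0)>0$. For $\delta\in I$,
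$$\Delta_N=\Delta_{N-p}+\Delta_{N+q}/\mu-2\delta\ge0,$$
so $\Delta\ge0$ by Theorem 3(b). Thus $C$ is nondecreasing and at least $1$. It follows that $\Delta_0\ge1/\mu$ on $I$, and that $I$ is bounded, by (6). Fix $\delta=\max I$. By continuity $\varphi(\delta)=0$, and therefore $\delta>0$.

Set $\lambda_n=C_{n+q}/\mu$. For $n\notin\{N,N+1\}$ we have $C_n=C_{n-p}+\lambda_n$. Since $\varphi(\delta)=0$, the numbers $C_N$ and $C_{N+1}$ are the smaller and the larger of
$$C_{N+1-p}+\lambda_N\qquad\text{and}\qquad C_{N-p}+\lambda_{N+1}.$$
Start job $n$ on the machine released at time $C_{n-p}$, except that jobs $N$ and $N+1$ exchange places. The sorted completion times are $C$, so the schedule is admissible. Its value is less than $K_q$ by (6). Lemmas 1 and 5 give $B^*<B_{\rm rr}$. $\square$

The smallest instances in which round-robin fails have five rays and two or three searchers.

## 4. Strategies of optimal competitive ratio

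In this section $\mu=M$. We first show that Theorem 4 is nearly tight for all $m$ and $p$.

**Theorem 7.** *For $\mu=M$ and all $p<m$, with $\xi=m/p-1$,*
$$0\le\frac{B^*}d-\max\{M-\rho,\rho\}\le\min\Big\{1,\ \frac9\xi,\ \xi\big((1+1/\xi)^\xi-1\big)\Big\}.$$

*Proof.* The lower bound is Theorem 4. From $K_q\le b^m$ and $Mb^{-m}=\rho-1$ we get $B_{\rm rr}\le(M-\rho+1)d$. Lemma 9 below gives $\Phi_{p+1}\le b^{-p}$, so $\Phi_1=1/M+\Phi_{p+1}\le1/M+q/m$. Hence $B_{\rm rr}/d\le1+\xi b^q=\rho+\xi(b^q-1)$.

It remains to prove the bound $9/\xi$ when $\xi\ge9$. By Theorem 6 we may assume that $r=q\bmod p$ is positive. Put $\delta=\mathrm e/\xi$. By (1) and Theorem 3(a),
$$K_n-K_{n-p}=K_{n+q}/M\le b^{2q+p}/M\le\delta\qquad(1\le n\le q).$$

We distribute $K_1,\dots,K_q$ almost evenly over the machines. We have $K_{2r}\le1+2\delta<2$ and $K_{q-p}\ge(1+1/\xi)^{\xi-1}\ge(10/9)^8>2$. So the least $n_0$ with $K_{n_0}\ge2$ satisfies $2r<n_0\le q-p$. For $i\le r$, give $K_i$ and $K_{r+i}$ to machine $i$. Give $K_{n_0},\dots,K_{n_0+p-r-1}$ to the other machines, one each. All loads now lie in $[2,2+3\delta]$.

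The number of remaining terms is a multiple of $p$. Cut them, in increasing order, into groups of $p$. Indices within a group differ by less than $2p$, so the terms differ by at most $2\delta$. Add the groups one at a time, giving larger terms to less loaded machines, as in the differencing method [10]. Any two loads still differ by at most $3\delta$ after each addition. By Theorem 3(c,d), the final maximum load $\Omega$ satisfies
$$\Omega\le W/p+3\delta\le M-\rho+(0.6+3\mathrm e)/\xi<M-\rho+9/\xi<M.$$

Let $\kappa=1/(1-\Omega/M)$ and $\lambda_n=\kappa K_n/M$. Under this distribution, jobs $1,\dots,q$ finish by time $1+\kappa\Omega/M=\kappa$. For $n\ge1$, run job $q+n$ during $[\kappa K_{n-p},\kappa K_n]$ on machine $n\bmod p$. Then $C_{q+n}=\kappa K_n=M\lambda_n$, so the schedule is admissible and has value at most $\kappa$. Lemma 1 gives $B^*\le\Omega d$. $\square$

Round-robin cannot achieve a vanishing error here. Let $p=2$ and let $m$ be odd. Since $\chi(-1)>0$, the roots of $\chi$ other than $s_1,\dots,s_q$ are $1/b$ and some $-\nu<-1$. As $\chi(1)=1/M$ and $b^{-2}=1-1/\rho$,
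$$M-\frac{B_{\rm rr}}d=\frac1{(1-1/b)(1+\nu)}<\frac{\rho(1+1/b)}2\le\rho-\frac14.$$
Thus $B_{\rm rr}>(M-\rho+\frac14)d$, whereas $B^*=(M-\rho+O(1/m))d$.

We turn to the exact solution. A *pattern* of size $n\ge m$ consists of a permutation $\tau$ of $\{1,\dots,n\}$ and an assignment of these indices to machines, with the last $p$ indices on distinct machines. It records the length rank and the machine of the $i$-th job to finish. Let $i^-$ be the preceding index on the machine of $i$, or $0$ if there is none. Each pattern defines a finite LP:
$$
\begin{aligned}
\min\quad&C_q&&(\mathcal F)\\
\text{s.t.}\quad&1=C_0\le C_1\le\dots\le C_n\\
&M(C_i-C_{i^-})\ge C_{\tau(i)+q}&&(1\le i\le n)\\
&C_{n+j}=\sum_{k=1}^pG(j,k)\,C_{n-p+k}&&(1\le j\le q).
\end{aligned}
$$

**Theorem 8.** *Let $\mu=M$ and $\gcd(m,p)=1$. There is an integer $N$, computable from $m$ and $p$, such that $\kappa^*$ is the least optimal value of $(\mathcal F)$ over all patterns of size at most $N$. Consequently $B^*$ is attained, $B^*/d$ is algebraic, and both $B^*/d$ and a finite description of an optimal strategy can be computed exactly.*

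*Proof.* First take a feasible solution of $(\mathcal F)$, and use its last equation to define $C_{n+j}$ for all $j\ge1$. Then $(\mathcal LC)_i=0$ for $i>n$. For these $i$ put $i^-=i-p$ and $\tau(i)=i$. The intervals $[C_{i^-},C_i]$ form a schedule in which the $i$-th interval has length at least $C_{\tau(i)+q}/M$. Its $q$ earliest completion times are $C_1,\dots,C_q$, because $C_i\ge C_{n-p+1}\ge C_q$ for $i>n$. Since $\tau$ is a bijection, sorting the lengths and the other completion times shows that the schedule is admissible. Hence $\kappa^*\le C_q$.

Conversely, take an admissible schedule without idle time and with value at most $K_q$. We show that a prefix of bounded size is feasible for some $(\mathcal F)$. The constants in $O(\cdot)$ below can be computed from $m$ and $p$.

*Step 1: the total slack is bounded.* The proof of Theorem 4 shows that $(b^{-i})$ is a dual solution. By (4) and $K_q\le b^m$,
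$$\sum_{i\ge1}b^{-i}(\sigma_i+X_i)\le A:=\frac{q\,b^{m+1}}{b-1}.$$
Take $L$ from Theorem 3(f), and let $\varepsilon>0$ be chosen in Step 3. Among the first $\lceil A/\varepsilon\rceil$ disjoint blocks of $L+4m^2+1$ consecutive indices, one contributes at most $\varepsilon$ to this sum. Hence there is an $n$ with $2m^2<n\le N:=\lceil A/\varepsilon\rceil(L+4m^2+1)$ and
$$\sigma_i+X_i\le\varepsilon b^i\qquad(n-2m^2\le i\le n+L+2m^2). \tag{7}$$

*Step 2: completion times in this block are well separated.* Let $P_i=p+\lambda_1+\dots+\lambda_i$. The constraints of $(\mathcal P)$ give $P_i\le pC_i$ and, for $i\ge p$,
$$P_i-P_{i-p}\ge\frac1M\sum_{j=i+q-p+1}^{i+q}C_j\ge\frac{P_{i+q}}M.$$
Theorem 3(a), applied to $f_i=P_{i+p-1}/p$, yields $C_i\ge b^{i-p}$.

Put $\Delta_i=C_{i+1}-C_i\ge0$. By (2) and (7), both $(\mathcal LC)_i$ and $(\mathcal L\Delta)_i$ are $O(\varepsilon b^i)$ in the interior of the block. There we have
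$$\Delta_i\ge\Delta_{i-p}-O(\varepsilon b^i),\qquad\Delta_i\ge\Delta_{i+q}/M-O(\varepsilon b^i).$$
Let $n-p\le i\le n+L+q$. By coprimality, each $j\in[i-p,i-1]$ is reached from $i$ by fewer than $p$ steps $+q$ followed by at most $q$ steps $-p$. This route stays in the interior of the block, so $\Delta_i\ge M^{-p}\Delta_j-O(\varepsilon b^i)$. The sum of these $p$ values $\Delta_j$ is
$$C_i-C_{i-p}\ge b^{i-p}/M-O(\varepsilon b^i).$$
Therefore $\Delta_i\ge(\gamma-O(\varepsilon))b^i$, where $\gamma=M^{-p-1}b^{-p}/p$.

*Step 3: the quantities $X_i$ vanish in the middle of the block.* We have $\lambda_{i+1}-\lambda_i=\Delta_{i+q}/M+\sigma_{i+1}-\sigma_i$. So we can compute $\varepsilon>0$, depending only on $m$ and $p$, for which
$$X_i\le\varepsilon b^i<\min\{\lambda_{i+1}-\lambda_i,\ \Delta_{i-p}\}\qquad(n\le i\le n+L).$$
Recall the derivation of $X_i\ge0$ in Section 2.2. If the first $i$ jobs to finish were not jobs $1,\dots,i$, it would give $X_i\ge\lambda_{i+1}-\lambda_i$. If the last $p$ of them were not on distinct machines, it would give $X_i\ge\Delta_{i-p}$. Both possibilities are excluded. Since there is no idle time, $X_i=0$ for $n\le i\le n+L$. In particular, the first $n$ completions define a pattern.

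*Step 4: the tail can be replaced.* Fix $1\le j\le q$ and take $w$ as in Theorem 3(f). By (2),
$$\sum_{k\ge1}w_k(\mathcal LC)_{n+k}=\sum_{k\ge1}\big(w_k\sigma_{n+k}+(w_k-w_{k+1})X_{n+k}\big)-w_1X_n.$$
This is nonnegative, because $X_{n+k}=0$ for $0\le k\le L$ and $w_k\ge w_{k+1}$ for $k\ge L$. Apply (3) to $f_k=C_{n+k}$ and let $w\to G(j,\cdot)$. We obtain
$$C_{n+j}\ge\sum_{k=1}^pG(j,k)\,C_{n-p+k}.$$
Replacing each $C_{n+j}$ by the right-hand side therefore preserves the length constraints of $(\mathcal F)$. This gives a feasible solution with the same $C_q$.

There are finitely many patterns of size at most $N$. Their LPs have computable algebraic coefficients and are bounded below, so each feasible one attains an algebraic optimum that can be found exactly. Lemma 1 converts the best solution into an optimal strategy. $\square$

## 5. Analysis of the recurrence relation

This section proves Theorem 3. Consider the random walk that steps $-p$ with probability $q/m$ and $+q$ with probability $p/m$. It has mean zero, so it almost surely reaches a position $\le0$, as does the walk with reversed steps. By (1):

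> A forward walk from $n$ to $k$ has weight at most $b^{n-k}$ times its probability. For a backward walk the factor is $b^{k-n}$. Equality holds if $\mu=M$.

All total weights are power series in $1/\mu$ with nonnegative coefficients. By monotone convergence they are continuous as $\mu\downarrow M$.

**Lemma 9.** *Parts (a) and (b) hold, and $\Phi_n\le b^{-n}$ for $n\ge0$.*

*Proof.* A stopped forward walk from $n>-p$ ends in $(-p,0]$, and a stopped backward walk ends at a position $\le0$. This gives the bounds on $K$ and $\Phi$. After each visit to $k$, the random walk stops without returning with probability at least $(q/m)^k$. Hence $G(n,k)\le b^{n-k}(m/q)^k$.

Iterating $f_n\ge f_{n-p}+f_{n+q}/\mu$ shows that $f_n$ is at least the weight of the stopped forward walks of any bounded length. So $f_n\ge K_n$.

For $n\ge0$, split a stopped forward walk from $n+1$ at its first position $\le1$. This shows that $K_{n+1}-K_n$ equals $K_1-1>0$ times the weight of the stopped forward walks from $n$ that end at $0$. If $p,q$ are coprime, there is such a walk: ascend to a multiple of $p$, then descend.

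For (b), the sequence $g_n=b^{-n}\max\{-f_n,0\}$ is bounded and vanishes for $n\le0$. For $n\ge1$ it satisfies $g_n\le\frac qmg_{n-p}+\frac pmg_{n+q}$. Iterating along the random walk until it stops gives $g=0$. $\square$

For $1\le i\le q$, let $\eta_i$ be the weight of the stopped backward walks from $1$ that end at $1-i$. Splitting a backward walk at its first position below the start gives
$$u_n=\sum_{i=1}^q\eta_iu_{n-i}\quad(n\ge1),\qquad\sum_{i=1}^q\eta_i=\Phi_1<1. \tag{8}$$

**Lemma 10.** *The list $s_1,\dots,s_q$ has $q$ entries and is continuous as $\mu\downarrow M$. Part (c) holds.*

*Proof.* If $\mu>M$, then $|s^m+1/\mu|<|s^q|$ on $|s|=1/b$. By Rouché's theorem, $\chi$ has $q$ roots inside this circle and $p$ outside. For the limit, note that $\chi$ is a polynomial in $s^{\gcd(p,q)}$, so it suffices to treat coprime $p,q$. At $\mu=M$, equality in the triangle inequality shows that the only root on the circle is $1/b$. It is a double root, and the limit of the two roots $a_\pm^{-1/p}$, one on each side. This proves the first claim.

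Let $\Phi^{(t)}$ count only walks with at most $t$ steps. It is at most $1$, vanishes for $n>tq$, and satisfies
$$\Phi^{(t)}_n\le\Phi^{(t+1)}_n=\Phi^{(t)}_{n+p}+\Phi^{(t)}_{n-q}/\mu\qquad(n\ge1).$$
By induction it is nonincreasing in $n$. Thus $(\Phi^{(t)}_{n-q})_{n\ge1}$ is a finite dual solution, and its limit $w$ is a dual solution.

By (8), $U=\sum_{n\ge0}u_n$ equals $1/(1-\Phi_1)$. Summing $\mathcal L^*u=0$ over $n\ge1$ gives $\sum_{k=1}^pu_k=U/\mu$. Hence
$$K_q=\sum_{k=1}^pG(q,k)=U=\frac1{1-\Phi_1}.$$

For the remaining identities we may assume $\mu>M$. The sequence $w$ satisfies the recurrence with characteristic polynomial $\chi$ and is $O(b^{-n})$. So it satisfies the recurrence with polynomial $R(s)=\prod_{j=1}^q(s-s_j)$. As $w_1=\dots=w_q=1$, the term $w_{n+1}$ is the value at $1$ of $s^n\bmod R$. In particular, $\Phi_1=w_{q+1}=1-R(1)$. The inverse of $1-s$ modulo $R$ is $(1-R(s)/R(1))/(1-s)$, so summing over $n$ gives
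$$W=\frac{R'(1)}{R(1)}=\sum_{j=1}^q\frac1{1-s_j}. \tag{9}$$

Finally, apply (3) to $w$ and $f_n=K_{n-q}$. The sums converge absolutely because all $|s_j|<1/b$. The left side is $-\sum_{n=1}^qK_n/\mu$, and the right side is $-W/\mu$ by (5). $\square$

**Lemma 11.** *Part (d) holds.*

*Proof.* Let $\mu>M$. The function $1-s^p-s^{-q}/\mu$ equals $\prod_j(1-s_j/s)$ times a polynomial without zeros in $|s|\le1/b$. Take logarithms on the circle $|s|=1/b$ and compare the coefficients of $s^{-n}$, for $n\ge1$:
$$\frac1n\sum_js_j^n=\sum_{\substack{i,l\ge0\\ iq-lp=n}}\frac{\mu^{-i}}{i+l}\binom{i+l}i.$$
With (9), this yields
$$\frac Wp=\xi+\sum_{i\ge1}g_i(\xi)\mu^{-i},\qquad g_i(\xi)=\sum_{l\ge0}\frac{(i\xi-l)^+}{i+l}\binom{i+l}i.$$
By continuity the formula also holds at $\mu=M$.

As a function of a real variable $\xi\ge0$, $g_i$ is piecewise linear with breakpoints $J/i$ for integers $J\ge0$. At such a point its value is $\xi\binom{i+J}i-\binom{i+J}{i+1}$, which equals
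$$f_i(\xi)=\frac{\xi}{i+1}\binom{i+i\xi}{i}.$$
The polynomial $f_i$ has degree $i+1$ and nonnegative coefficients. It is therefore convex, and the error bound for linear interpolation gives
$$0\le g_i(\xi)-f_i(\xi)\le\frac{f_i''(\xi+1/i)}{8i^2}\le\frac{\mathrm e^{1/\xi}\,i(i+1)}{8i^2\xi^2}f_i(\xi)\le\frac{\mathrm e^{1/\xi}}{4\xi^2}f_i(\xi).$$

The smaller solution of $a=1+za^\rho$ satisfies the Lagrange expansion
$$a^r=1+\sum_{k\ge1}\frac rk\binom{\rho k+r-1}{k-1}z^k\qquad(0<z<1/M);$$
see [9, §5.4]. Take $r=-\xi$ and $z=1/\mu$, using monotone convergence if $\mu=M$. We get
$$\xi+\sum_{i\ge1}f_i(\xi)\mu^{-i}=\mu(1-a_-^{-\xi})=\mu-\frac{a_-}{a_--1}.$$
This proves the lower bound. If $\mu=M$, the last quantity is $M-\rho\le(\mathrm e-1)(\xi+1)$. For $\xi\ge9$ the total interpolation error is thus at most $\mathrm e^{1/\xi}(\mathrm e-1)(\xi+1)/(4\xi^2)<0.6/\xi$. $\square$

**Lemma 12.** *Part (e) holds.*

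*Proof.* By coprimality, $u_n>0$ for all $n\ge0$. Suppose that $u$ is nonincreasing on $n\ge p$.

First let $q>p$. We have $u_n=u_{n+p}$ for $1\le n<q$. In particular $u_p=u_{2p}$, so $u$ is constant on $[p,2p]$, and hence on $[1,m-1]$. Since $q+1\le m-1$, this contradicts (8) at $n=q+1$.

Now let $q<p$, and choose $k\ge2$ with $(k-1)q<p<kq$. Repeated use of $\mathcal L^*u=0$ gives $u_p=\sum_{i=0}^{k-1}\mu^{-i}u_{2p-iq}$. For $n>p$, splitting a backward walk at its first position $\le m$ gives $u_n\le\Phi_{n-m}u_p$, because that position exceeds $p$. Therefore
$$1\le\sum_{i=0}^{k-1}M^{-i}\,\Phi_{p-(i+1)q}.$$

Put $\theta=p/m$ and $y=b^{-q}=(1-\theta)^{(1-\theta)/\theta}$, so that $1/M=\theta y$. From $n=p-(i+1)q$, the stopped walk that only descends has $j=k-1-i$ steps and probability $\theta^j$. Treating it separately gives $\Phi_n\le M^{-j}+b^{-n}(1-\theta^j)$. Since $b^{-n}=(1-\theta)y^{-i-1}$, summation yields
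$$1\le F(\theta,y):=k(\theta y)^{k-1}+\frac{1-\theta^k-k(1-\theta)\theta^{k-1}}y.$$
We show that in fact $F(\theta,y)<1$. As $y$ increases with $\theta$ and $kq>p$,
$$1-\frac1k<\theta<1-\frac1{k+1},\qquad k^{-1/(k-1)}<y<(k+1)^{-1/k},\qquad y^k<1-\theta.$$

*Case $k\ge6$.* The last inequality gives
$$F\le(1-\theta^k)/y\le\big(1-(5/6)^6\big)6^{1/5}<0.96.$$

*Case $k\in\{3,4,5\}$.* For fixed $y$, the derivative $\partial_tF(t,y)=k(k-1)t^{k-2}\big(y^k-(1-t)\big)/y$ is negative for $0<t\le\theta$. With $t=1-1/k$ we obtain
$$F(\theta,y)\le F(t,y)\le kt^{k-1}(k+1)^{-(k-1)/k}+k^{1/(k-1)}(1-t^k-t^{k-1}).$$
For $k=3,4,5$ the right side is less than $0.98$, $0.93$ and $0.89$, respectively.

*Case $k=2$.* Here $F=2\theta y+(1-\theta)^2/y$ is convex in $y$. With $z=\sqrt{1-\theta}$, we have $\frac12<y\le\min\{\theta,z\}$. The inequality $y\le\theta$ holds because $t\ln t-(1-t)\ln(1-t)$ is concave on $[\frac12,1]$ and vanishes at both ends. Direct calculation gives
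$$
\begin{aligned}
F(\theta,\tfrac12)-1&=-(1-\theta)(2\theta-1),\\
F(\theta,\theta)-1&=(2\theta-1)(\theta^2+\theta-1)/\theta,\\
F(\theta,z)-1&=(1-z)(z-\theta).
\end{aligned}
$$
The first expression is negative. The second is negative if $\theta<z$, and the third if $z<\theta$. Since $\theta$ is rational, $\theta\ne z$. Convexity gives $F(\theta,y)<1$. $\square$

**Lemma 13.** *Part (f) holds.*

*Proof.* Let first $\mu>M$, and fix $1\le k\le p$. Extend the sequence $(G(j,k))_{j\ge1}$ to $-p<j\le0$ by the indicator of $j=k-p$. The result is $O(b^j)$ and is annihilated by $\mathcal L$ on $j\ge1$. Hence it satisfies the recurrence with polynomial $Q(t)=\prod_s(t-1/s)$, where $s$ ranges over the $p$ roots of $\chi$ outside the list $s_1,\dots,s_q$. So $G(j,k)$ is the coefficient of $t^{k-1}$ in $t^{j+p-1}\bmod Q$. By continuity this also holds at $\mu=M$, which proves the first claim.

Now let $\mu=M$, fix $1\le j\le q$, and put $g_k=b^kG(j,k)$. The splitting used for (8) gives
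$$g_k=\sum_{i=1}^q(\eta_ib^i)\,g_{k-i}\qquad(k>q).$$
The coefficient $\eta_ib^i$ is the probability that the backward random walk from $1$ stops at $1-i$, so the coefficients sum to $1$. By coprimality, each of these endpoints is reached by a walk of at most $m$ steps. Thus every coefficient is at least $m^{-m}$.

It follows that the intervals spanned by $q$ consecutive terms of $g$ are nested. Their length shrinks by a factor of at most $1-m^{-2m}$ every $q$ steps. The terms $g_1,\dots,g_q$ have computable upper bounds by Lemma 9, and computable positive lower bounds by coprimality. Hence $g_k\ge g_*$ for all $k\ge1$ and some computable $g_*>0$, and $g_{k+1}-g_k\to0$ at a computable geometric rate. Choose $L$ so that $g_{k+1}-g_k\le(b-1)g_*/2$ for all $k\ge L$ and every choice of $j$.

For $\varepsilon>0$ and $k>-q$, put $v_k=g_k-\varepsilon(k+q)$ and $w_k=b^{-k}v_k^+$. Then $w$ has finite support, vanishes for $k\le0$, and tends to $G(j,\cdot)$ as $\varepsilon\to0$. By (1), $\mathcal L^*$ annihilates $(k+q)b^{-k}$. Taking positive parts therefore gives $\mathcal L^*w\le\mathbf 1_j$ on $k\ge1$.

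Finally let $k\ge L$. If $\varepsilon(k+q)\le g_*/2$, then $v_k\ge g_*/2$, so $v_{k+1}\le bv_k$. Otherwise $k>g_*/(2\varepsilon)-q$. For small $\varepsilon$, geometric convergence then gives $g_{k+1}-g_k\le\varepsilon$, so $v_{k+1}\le v_k$. In both cases $w_{k+1}\le w_k$. $\square$

## 6. Conclusion

With several searchers and turn cost, round-robin is optimal precisely when $p$ or $m-p$ divides $m$. Outside these cases it can be improved by exchanging excursions and adjusting the depths. At the optimal ratio with coprime $m$ and $p$, all necessary departures from the cyclic order of the searchers fit into a prefix of computable length.

The exact value at the optimal ratio remains open when $1<\gcd(m,p)<\min\{p,m-p\}$. The first such instances have $m=10$ and $p\in\{4,6\}$. Theorems 6 and 7 apply to them, but the proof of Theorem 8 uses coprimality. For larger ratios we have exact values only in the two divisible cases. Finally, the algorithm of Theorem 8 enumerates all patterns, and we do not know whether an efficient one exists.
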